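# The Cost of Consensus on Second-Order Stationary Points in Non-Convex Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with nearly identical objectives can each find an approximate local minimum of the average objective alone. We determine how much they must communicate in order to finish near the *same* one. Suppose that every local gradient is within $G$ of the global gradient, in dimension $d$. At inverse-polylogarithmic accuracy and for small $G$, the cost is $\tilde\Theta(dG^2)$ bits per agent on every connected network, and it vanishes once $G$ falls slightly below $d^{-1/2}$. For convex objectives the cost is zero throughout this range. The lower bound allows approximate consensus, a common random seed and unlimited local computation, and it holds when the objectives differ only by linear terms. It rests on an instability theorem that applies to all algorithms: any method that finds second-order stationary points can be displaced by a constant distance through a linear perturbation of norm $\tilde O(d^{-1/2})$. The upper bound is attained by a form of perturbed gradient descent in which a short label identifies each perturbed iterate.

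## 1 Introduction

A decentralized learning method has two jobs: it must find a good model, and it must leave all agents with approximately the same model. Consider $m$ agents, connected by a graph, who wish to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is known only to agent $i$. When the $f_i$ are convex and similar, the second job is free, because their regularized minimizers are close together. Saddle points change this picture. Escaping from one relies on amplifying a small displacement, and differences between agents are amplified too.

Tziotis, Caramanis and Mokhtari [1] confronted this conflict in their finite-time analysis of perturbed gradient tracking. Their method gives all agents the same random seed, and drives the consensus error down to a multiple of $d^{-1/2}$ before each escape. Its complexity is linear in $d$, and they asked whether this dependence can be reduced. For the number of iterations it can [3], but each iteration still transmits $d$-dimensional vectors.

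This leaves the underlying question open. Is the conflict between escape and consensus a property of particular dynamics, or of second-order stationary points themselves? An algorithm may choose any approximate local minimum, and it might be able to choose one stably.

**Contributions.** We show that no algorithm can, and we quantify the consequence. Let $G$ bound the disagreement between local and global gradients, and let the accuracy satisfy $\epsilon\le c\log^{-9}d$.

1. *Instability.* Every randomized algorithm that finds $\epsilon$-second-order stationary points has output distributions a constant Wasserstein distance apart on two objectives that differ by a linear term of norm $\tilde O(\epsilon/\sqrt d)$. For larger random perturbations, the probability of approximate agreement is exponentially small (Theorem 1, Corollary 1).
2. *Lower bound.* For $G\le\epsilon$, on every graph, half of the agents must each receive $\tilde\Omega(dG^2/\epsilon^2)-2$ bits (Theorem 2).
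3. *Upper bound.* For small $G$, $(1+dG^2)\operatorname{poly}(\log d,1/\epsilon)$ bits per agent suffice, and none are needed slightly below $G=d^{-1/2}$. For objectives that differ by linear terms, the upper bound also matches the dependence on $\epsilon$ (Theorem 3).

The lower bounds are the main contribution. The upper bound combines known tools.

### 1.1 Related Work

**Second-order optimality.** Perturbed gradient descent finds second-order stationary points in a number of iterations that is polylogarithmic in $d$ [4, 5]. Finite-time decentralized guarantees appear in [1–3]. Vlaski and Sayed [2] assume bounded gradient disagreement, which is the condition studied here. These works give upper bounds for specific methods.

**Bit complexity.** Lower bounds linear in $d$ are known for distributed convex optimization [6–8]. In their hard instances an agent cannot compute a solution from its own data. In ours, when $G\ll\epsilon$, every agent can, so the entire cost comes from consensus.

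**Agreement and stability.** *Exact* agreement on a high-dimensional object is known to be costly, both in common randomness generation [9, 10] and in replicable statistics [11, 12]. Optimization asks only for *approximate* agreement, to which those lower bounds do not apply. Indeed, Ahn et al. [13] obtain dimension-free reproducibility for convex problems. Huang and Sellke [14] show that stable algorithms cannot find well-conditioned local optima of spin glasses, a task believed to be computationally hard. Our obstruction concerns a task that perturbed gradient descent solves in polylogarithmically many steps.

**Techniques.** Our repeated use of the Cauchy–Schwarz inequality is related to the correlation inequality for reversible chains in [14]. We also use random projections of manifolds [15], and stages that activate one another as in the chains of [16]. The upper bound uses the sampling and hashing method of Braverman and Rao [17] and the coupling argument of [4, 5].

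## 2 Preliminaries

We write $c,C$ for positive absolute constants, which may change between occurrences. Norms are Euclidean or the induced operator norms, and $\mathbb B(u,r)$ is a closed ball. Dividing the objectives by a constant gives the following normalization of the assumptions in [1].

**Assumption 1.** *Each $f_i$ has a $1$-Lipschitz gradient and a $1$-Lipschitz Hessian, and $f(0)-\inf f\le1$.*

**Assumption 2.** *For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le G$.*

The set of $\epsilon$-second-order stationary points of a function $h$ is

$$\mathcal S_\epsilon(h)=\{x:\ \|\nabla h(x)\|\le\epsilon,\ \nabla^2h(x)\succeq-\epsilon I\}.$$

For networks we use Definition 2 of [1], with its three tolerances equal.

**Definition 1.** *Points $x_1,\dots,x_m$ with average $\bar x$ form an $\epsilon$-solution if*

$$\Big\|\frac1m\sum_i\nabla f_i(x_i)\Big\|\le\epsilon,\qquad \frac1m\sum_i\nabla^2f_i(x_i)\succeq-\epsilon I,\qquad \frac1m\sum_i\|x_i-\bar x\|\le\epsilon.\tag{2}$$

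A *protocol* runs on a connected graph with $m\ge2$ agents. Each agent knows the graph, the parameters, its entire function $f_i$, and a common random seed of unlimited length. Local computation is an arbitrary measurable map. Neighbors exchange binary messages in synchronous rounds. The schedule and the message lengths are fixed in advance, so silence carries no information. A protocol is *successful* if it outputs an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2.

The next definition describes two computations on correlated inputs, neither of which learns about the other's input.

**Definition 2.** *For $\kappa\in[0,1]$, a random tuple $(z,x,z',x')$ is a $\kappa$-pair if:*

- *$z,z'\sim N(0,I_n/n)$ are jointly Gaussian with cross-covariance $\kappa I_n/n$;*
- *$x$ is independent of $z'$ given $z$, and $x'$ is independent of $z$ given $z'$.*

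For example, we may take $x=A(z,\omega)$ and $x'=A'(z',\omega)$, for arbitrary maps $A,A'$ and a seed $\omega$ independent of $(z,z')$.

## 3 Perturbed Gradient Descent with Labeled Noise

Adding the same perturbation to two different iterates preserves their difference. We instead use the seed to make the perturbed iterates coincide.

**The exchange.** Fix $r>0$ and $\delta\in(0,1/2]$, and set

$$\Gamma=\frac{G\sqrt d}{r},\qquad \vartheta=\sqrt{2\log(1/\delta)},\qquad r'=r\sqrt{1+\frac{4\vartheta\Gamma+4\Gamma^2}{d}}.$$

Let $\ell$ be the least nonnegative integer such that

$$2^{-\ell}\big(\exp(2\vartheta\Gamma+2\Gamma^2)-1\big)\le\delta.\tag{3}$$

The seed supplies a unit-intensity Poisson process on $\mathbb R^d\times[0,\infty)$. Each point has a position, an arrival time, and an independent uniform label in $\{0,1\}^\ell$.

Suppose that agent $i$ holds a vector $u_i$. Agent 1 selects the earliest point in $\mathbb B(u_1,r)$ and broadcasts its label along a spanning tree. Every other agent $i$ selects the earliest point in $\mathbb B(u_i,r')$ carrying that label. If $\ell=0$, nothing is sent.

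**The method.** For $\epsilon\in(0,1/2]$, let $q\ge1/\epsilon$ be the least integer satisfying

$$(1+\epsilon/4)^q\ge4\sqrt{dK},\qquad\text{where }K=10^5q^4.\tag{4}$$

Thus $K=O(\epsilon^{-4}\log^4(2d/\epsilon))$.

---

**Algorithm 1:** Perturbed gradient descent with labeled noise

1. Set $r=K^{-1/2}$, $\delta=K^{-2}$ and $x_i^0=0$. Draw $k^\star$ uniformly from $\{0,\dots,K-1\}$ using the seed.
2. **For** $k=0,\dots,K-1$:
   - Each agent computes $u_i=x_i^k-\nabla f_i(x_i^k)$.
   - Run the exchange with a fresh Poisson process, and let $x_i^{k+1}$ be the position selected by agent $i$.
3. Agent $i$ outputs the projection of $x_i^{k^\star}$ onto $\mathbb B(0,6\sqrt K)$.

---

Agent 1 needs no feedback, so all $K$ labels can travel in a single broadcast.

## 4 Theoretical Results

We first state the instability theorem, then its consequences for communication, and finally the matching upper bound. All proofs are in the supplementary material.

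**Theorem 1.** *There are absolute constants $b,c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $0<\epsilon\le c\log^{-9}d$. Then there exist an integer $n\in[cd/\log^2d,\ d]$, a number $\mu\in[\epsilon,\ C\epsilon\log^6d]$, and a smooth $h:\mathbb R^d\to\mathbb R$ such that the functions*

$$h_z(x)=h(x)-\mu\langle(z,0),x\rangle,\qquad z\in\mathbb R^n,$$

*satisfy:*

*(i) Each $h_z$ has a $1$-Lipschitz gradient and Hessian, and $h_z(0)-\inf h_z\le1$ when $\|z\|\le4$.*

*(ii) For every $\kappa$-pair,*

$$\mathbb P\big(x\in\mathcal S_\epsilon(h_z)\ \text{ and }\ \|x-x'\|\le b\big)\le2\exp\Big(-\frac{n(1-\kappa)}{16}\Big).\tag{5}$$

The agreement radius $b$ does not shrink with $\epsilon$ or $d$, and no restriction is placed on how $x$ is computed.

To prove the theorem, we build a function whose second-order stationary points record approximate orbits of the map $y\mapsto4y$ on an $n$-dimensional torus, starting near $z$. Expansion alone does not imply (5). An algorithm may introduce an error at each step, and in low dimension it can use this freedom to round nearby inputs to the same orbit. The proof shows that, in high dimension, no use of these errors succeeds more often than (5) permits.

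**Corollary 1.** *In the setting of Theorem 1, suppose a randomized algorithm returns a point of $\mathcal S_\epsilon(h_z)$ with probability at least $2/3$ whenever $\|z\|\le4$. Then there are $z,z'\in\mathbb B(0,4)$ with*

$$\sup_x\|\nabla h_z(x)-\nabla h_{z'}(x)\|\le\frac{C\epsilon\log^7d}{\sqrt d}$$

*on which its output distributions have $1$-Wasserstein distance at least $b/4$.*

Because the probability in (5) is exponentially small, a short message cannot restore agreement.

**Theorem 2.** *Let $d\ge d_0$, $0<\epsilon\le c\log^{-9}d$ and $G>0$. Every successful protocol, on any graph, satisfies the following.*

*(i) At least half of the agents each receive at least*

$$\frac{c\,d}{\log^{14}d}\,\min\Big\{1,\frac{G^2}{\epsilon^2}\Big\}-2\quad\text{bits}.$$

*(ii) Suppose $G\ge C\epsilon\log^7d/\sqrt d$, and two sets of at least $m/6$ agents are at graph distance $D$. Then the protocol uses at least $D/2$ rounds, whatever its message lengths.*

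*Both statements hold even under the promise that every $f_i-f$ is linear.*

**Theorem 3.** *Let $\epsilon\in(0,1/2]$, and let $K$ be as in (4).*

*(i) If $G\le K^{-1/2}$, Algorithm 1 is successful on every connected graph. Each agent receives $O(K^2dG^2+K\log K)$ bits, and the number of rounds is at most the diameter. If $G\le K^{-3}d^{-1/2}$, there is no communication.*

*(ii) If every $f_i-f$ is affine and $G\le\epsilon/16$, then $O(dG^2/\epsilon^2+\log(1/\epsilon))$ bits per agent suffice.*

Theorems 2 and 3 together identify the exponent of the dimension.

**Corollary 2.** *Fix $a>9$ and $\beta>0$, and let $\epsilon=\log^{-a}d$ and $G=d^{-\beta}$. For large $d$ and every connected graph, the optimal total communication is $\tilde\Theta(m\,d^{1-2\beta})$ bits if $\beta<1/2$, and zero if $\beta>1/2$.*

**Remark 1 (convex objectives).** If the $f_i$ are convex, the cost is zero for every $\beta>0$ and all large $d$. Let agent $i$ minimize $f_i+\frac{\epsilon^2}{16}\|\cdot\|^2$, and let $x^\star$ minimize $f+\frac{\epsilon^2}{16}\|\cdot\|^2$. Then $\|x^\star\|\le4/\epsilon$, so $\|\nabla f(x^\star)\|\le\epsilon/2$. Strong convexity gives $\|x_i-x^\star\|\le8G/\epsilon^2$. By Lemma 1 below, these outputs form an $\epsilon$-solution whenever $G\le\epsilon^3/16$.

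**Remark 2 (the role of saddle points).** In our construction, $(z,0)$ is an exact first-order stationary point of $h_z$. If $f_i=h_{z_i}$ and $G\le\epsilon^2$, the outputs $(z_i,0)$ satisfy the first and third conditions in (2) without communication. On these instances the whole cost arises from the curvature condition.

## 5 Conclusion and Future Work

Second-order stationary points cannot be selected stably in high dimension. Reaching approximate consensus on one therefore costs a number of bits linear in $d$, even when each agent could solve the optimization problem alone. The scale $d^{-1/2}$, which appears as a consensus tolerance in [1], is also the level of heterogeneity at which communication becomes necessary.

Our results have several limitations. The lower bound is asymptotic and requires inverse-polylogarithmic accuracy. For general objectives, the bounds match in $d$ and $G$ but not in the power of $\epsilon$. We give no polynomial-time implementation of the exchange. Finally, the construction does not address first-order stationarity, or objectives with a quantitative strict-saddle property.

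# Supplementary Material

We begin by relating the two notions of solution. Part (a) is the observation made in [1, Section 2].

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) If $(x_i)$ is an $\epsilon$-solution, every point within distance $s$ of $\bar x$ lies in $\mathcal S_{2\epsilon+s}(f)$.*

*(b) If $x^\star\in\mathcal S_{\epsilon/2}(f)$ and $\frac1m\sum_i\|x_i-x^\star\|\le\epsilon/2$, then $(x_i)$ is an $\epsilon$-solution.*

*Proof.* For any $x$, replacing every $x_i$ by $x$ changes the averaged gradient and Hessian in (2) by at most $\frac1m\sum_i\|x_i-x\|$. This proves (a) and the first two conditions in (b). The consensus error is at most $\frac2m\sum_i\|x_i-x^\star\|$, which gives the third. ∎

## 6 A Landscape That Records an Expanding Orbit

Let $\mathbb T=\mathbb R^n/2\pi\mathbb Z^n$, with its flat Euclidean distance $\operatorname{dist}$, and fix $\tau=1/20$. We identify a vector in $\mathbb R^n$ with its image in $\mathbb T$ when convenient.

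### 6.1 A bounded, smooth model of the expanding map

**Lemma 2.** *For $n\ge2$ there are $p\le Cn\log n$ and a smooth map $\Phi:\mathbb T\to\mathbb R^p$ such that:*

*(a) $\|\Phi\|\le2$, and $\|D^j\Phi\|\le C$ for $1\le j\le4$;*

*(b) $\|D\Phi(y)u\|\ge\|u\|/2$;*

*(c) $\|\Phi(y)-\Phi(y')\|\ge c\min\{1,\operatorname{dist}(y,y')\}$.*

*Proof.* Let $w$ have independent coordinates taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\nu$ be its law. Define

$$\psi(y)=\big(\sqrt{\nu(w)}\,e^{\mathrm i\langle w,y\rangle}\big)_{w\in\{-1,0,1\}^n},$$

regarded as a real unit vector. Since $\cos t\le\exp(-t^2/2)$ for $|t|\le\pi/2$,

$$\langle\psi(y),\psi(y')\rangle=\prod_{l=1}^n\cos^2\frac{y_l-y_l'}2\le\exp\big(-\operatorname{dist}(y,y')^2/4\big).\tag{6}$$

For unit vectors $u_1,\dots,u_j$ with $j\le5$, the Hölder and Khintchine inequalities give

$$\|D^j\psi(y)[u_1,\dots,u_j]\|^2=\mathbb E\prod_{l=1}^j\langle w,u_l\rangle^2\le C.$$

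For $j=1$ this expectation equals $1/2$.

Let $V$ consist of all vectors $\psi(y)$, $\psi(y)-\psi(y')$ and $D^j\psi(y)[u_1,\dots,u_j]$, where $1\le j\le4$ and $\|u_l\|\le1$. The set $V$ lies in a ball of radius $C$. It is a union of six $C$-Lipschitz images of subsets of $\mathbb B(0,C\sqrt n)\subset\mathbb R^{5n}$. Its covering number at scale $s\le C$ is therefore at most $(C\sqrt n/s)^{5n}$.

Dudley's inequality [18, Theorem 8.1.3] bounds the Gaussian width by a constant times the integral of the square root of the log covering number. For a standard Gaussian vector $g$, it gives

$$\gamma(V):=\mathbb E\sup_{v\in V}|\langle g,v\rangle|\le C\sqrt{n\log n}.$$

If $A$ has $p$ rows and independent $N(0,1/p)$ entries, the matrix deviation inequality [18, Theorem 9.1.1] states that

$$\mathbb E\sup_{v\in V}\big|\|Av\|-\|v\|\big|\le C\gamma(V)/\sqrt p.$$

So for any $\eta\in(0,1/5]$, some $A$ with $p\le C\eta^{-2}n\log n$ changes every norm in $V$ by at most $\eta$. Put $\Phi=A\psi$. Then (a) and (b) hold, with a derivative bound $C_1\ge1$ that does not depend on $\eta$.

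For (c), write $s=\operatorname{dist}(y,y')$. If $s\le1/(2C_1)$, Taylor's theorem gives $\|\Phi(y)-\Phi(y')\|\ge s/2-C_1s^2/2\ge s/4$. Otherwise, (6) gives $\|\psi(y)-\psi(y')\|\ge\eta_0$ for an absolute constant $\eta_0>0$. Choosing $\eta=\min\{1/5,\eta_0/2\}$ completes the proof. ∎

Next we transfer multiplication by four to the embedded torus.

**Lemma 3.** *There are an absolute constant $b\in(0,1)$, a measurable map $\Psi:\mathbb R^p\to\mathbb T$, and a smooth map $\phi:\mathbb R^p\to\mathbb R^p$ such that $\|\phi\|\le2$, $\|D^j\phi\|\le C$ for $1\le j\le3$, and*

$$\|v-\Phi(y)\|\le3b\quad\Longrightarrow\quad\operatorname{dist}(\Psi(v),y)\le\tau/2\ \text{ and }\ \phi(v)=\Phi(4\Psi(v)).\tag{7}$$

*Proof.* Let $\mathcal U$ be the open $r_0$-neighborhood of $\Phi(\mathbb T)$, where $r_0$ is a small absolute constant. For $v\in\mathcal U$, consider the function $y\mapsto\frac12\|\Phi(y)-v\|^2$. By Lemma 2(a,b), its Hessian is at least $(\frac14-C\|\Phi(y)-v\|)I$.

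By Lemma 2(c), any two minimizers are within distance $Cr_0$. On the segment between them we have $\|\Phi(y)-v\|\le Cr_0$, so the Hessian is at least $I/8$ if $r_0$ is small. Hence the minimizer is unique. Call it $\Psi(v)$. Uniqueness and compactness imply that $\Psi$ is continuous on $\mathcal U$. Outside $\mathcal U$, set $\Psi=0$.

The point $y=\Psi(v)$ solves

$$J(y,v):=D\Phi(y)^\top(\Phi(y)-v)=0.$$

At this point $\partial_yJ\succeq I/8$, and the first three derivatives of $J$ are bounded by $C$. By the implicit function theorem, $\Psi$ is smooth on $\mathcal U$. Differentiating the equation $j\le3$ times expresses $D^j\Psi$ as $(\partial_yJ)^{-1}$ applied to a sum of boundedly many terms. Each term is a composition of a derivative of $J$ of order at most $j$ with derivatives of $\Psi$ of order less than $j$. By induction, $\|D^j\Psi\|\le C$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one below $r_0^2/4$ and zero above $r_0^2/2$. Define

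$$\phi(v)=\chi_0\big(\|v-\Phi(\Psi(v))\|^2\big)\,\Phi(4\Psi(v))$$

on $\mathcal U$, and $\phi=0$ elsewhere. The bounds on $\phi$ follow from the chain rule.

Finally, if $\|v-\Phi(y)\|\le3b\le r_0/2$, the cutoff equals one and $\|\Phi(\Psi(v))-\Phi(y)\|\le6b$. For small enough $b$, Lemma 2(c) gives (7). ∎

### 6.2 The hard function

A sum of squared residuals would not force every step of the orbit to be accurate. Its gradient can be small when the residuals decay geometrically from a large first one. We therefore attach a switch to each stage, and use second-order stationarity to make the switches nearly binary.

Let $T=\lceil\log_2d\rceil$ and $n=\lfloor cd/\log^2d\rfloor$, with $c$ small enough that $n+pT+T\le d$ and $2n\le d$. The variables are

$$v_0\in\mathbb R^n,\qquad v_1,\dots,v_T\in\mathbb R^p,\qquad s\in\mathbb R^T.$$

The function will not depend on any remaining coordinates. Define the residuals

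$$e_0=0,\qquad e_1=v_1-\Phi(v_0),\qquad e_t=v_t-\phi(v_{t-1})\quad(2\le t\le T).$$

Let $W(v)=\sqrt{1+\|v\|^2}$. This function is $1$-Lipschitz, and its first three derivatives are bounded by $C$. Let $\chi(v)\in[0,1]$ be a fixed smooth function of $\|v\|^2$ that is zero for $\|v\|\le b/2$ and one for $\|v\|\ge b$. Set

$$U_t(v)=W(e_t)-W(v_t)-8+10T\chi(e_{t-1}),$$

$$Q(v,a)=\sum_{t=1}^T\big[W(v_t)+3a_t+a_1\cdots a_t\,U_t(v)\big],\qquad a\in[0,1]^T,$$

$$F(v,s)=Q(v,a)+\sum_{t=1}^Ta_t(1-a_t),\qquad a_t=\sin^2s_t.$$

Since $|W(e_t)-W(v_t)|\le2$,

$$-10\le U_t-10T\chi(e_{t-1})\le-6.\tag{8}$$

Each $U_t$ and its first three derivatives are bounded by $CT$. As a function of $s$, the product $a_1\cdots a_t$ has $j$-th partial derivatives bounded by $2^j$, so its $j$-th derivative has norm at most $(2\sqrt T)^j$. Only $U_1$ and $U_2$ involve $v_0$. Consequently, for an absolute constant $C_2\ge1$,

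$$\|D^jF\|\le CT^4\ \ (1\le j\le3),\qquad\|\nabla_{v_0}F\|\le C_2T,\qquad F(0)-\inf F\le10T.\tag{9}$$

Finally, put $M=4C_2T/\tau$ and

$$F_z=F+\frac M2\|v_0\|^2-M\langle z,v_0\rangle.$$

The point $v_0=z$, $v_1=\dots=v_T=0$, $s=0$ is a critical point of $F_z$, as claimed in Remark 2.

**Lemma 4.** *Let $\epsilon_0=c_0T^{-5}$, where $c_0$ is a sufficiently small absolute constant. Every point of $\mathcal S_{\epsilon_0}(F_z)$ satisfies $\|v_0-z\|\le\tau/2$ and $\|e_t\|\le b$ for all $t$.*

*Proof.* The gradient in $v_0$ gives $M\|v_0-z\|\le C_2T+\epsilon_0\le2C_2T$, which proves the first claim.

*The switches are nearly binary.* Let $D_t=\partial Q/\partial a_t$, which does not depend on $a_t$, and let $P_t=D_t+1-2a_t$. The first- and second-order conditions in the coordinate $s_t$ are

$$|P_t\sin2s_t|\le\epsilon_0,\qquad 2P_t\cos2s_t-2\sin^22s_t\ge-\epsilon_0.\tag{10}$$

Multiplying the second by $|\sin2s_t|$ and using the first gives $2|\sin2s_t|^3\le3\epsilon_0$. Since $\sin^22s_t=4a_t(1-a_t)$, there is $\bar a_t\in\{0,1\}$ with $|a_t-\bar a_t|\le\alpha:=\epsilon_0^{2/3}$.

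As $\cos2s_t=1-2a_t$, condition (10) also gives $P_t(1-2a_t)\ge-\epsilon_0/2$. Hence $D_t\ge-1-\epsilon_0$ if $\bar a_t=0$, and $D_t\le1+\epsilon_0$ if $\bar a_t=1$.

Replacing $a$ by $\bar a$ changes each product of switches by at most $T\alpha$. It therefore changes each $D_t$ and each $\nabla_{v_t}Q$ by at most $CT^3\alpha\le Cc_0^{2/3}$. Because $Q$ is affine in each switch, for small $c_0$ we obtain:

- (A) Flipping a single bit of $\bar a$ cannot lower $Q(v,\bar a)$ by more than $2$.
- (B) $\|\nabla_{v_t}Q(v,\bar a)\|\le b/4$ for $1\le t\le T$.

*All switches are on.* Let $k$ be the number of leading ones in $\bar a$. If $\bar a_t=1$ for some $t\ge k+2$, flipping it changes no product $\bar a_1\cdots\bar a_j$ and lowers $Q$ by $3$. This contradicts (A), so all bits after the first $k$ are zero.

If $k\ge1$, it follows that $Q(v,\bar a)$ depends on $v_k$ only through $W(e_k)$. By (B), $\|e_k\|/\sqrt{1+\|e_k\|^2}\le b/4$, and hence $\|e_k\|\le b/2$. This bound also holds for $k=0$.

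If $k<T$, then (8) shows that turning on bit $k+1$ changes $Q$ by $3+U_{k+1}\le-3$, contradicting (A). Thus $k=T$ and $\|e_T\|\le b/2$.

*All residuals are small.* Suppose $\|e_{t-1}\|\ge b$ for some $2\le t\le T$. By (8), $\sum_{j\ge t}U_j\ge10T-10(T-t+1)\ge0$. Turning off bit $t$ then changes $Q$ by $-3-\sum_{j\ge t}U_j\le-3$, again contradicting (A). ∎

For a point $x$ with blocks $v_t$, write $y_t(x)=\Psi(v_t)$ for $1\le t\le T$.

**Lemma 5.** *If $x\in\mathcal S_{\epsilon_0}(F_z)$, then*

$$\operatorname{dist}(y_1(x),z)\le\tau,\qquad\operatorname{dist}(y_{t+1}(x),4y_t(x))\le\tau\quad(1\le t<T).\tag{11}$$

*If moreover $\|x-x'\|\le2b$, then $\operatorname{dist}(y_t(x),y_t(x'))\le\tau$ for every $t$.*

*Proof.* By Lemma 4, $v_1$ is within $b$ of $\Phi(v_0)$. Inductively, (7) gives $\phi(v_t)=\Phi(4y_t(x))$, so $v_{t+1}$ is within $b$ of $\Phi(4y_t(x))$. The distance bound in (7), together with $\|v_0-z\|\le\tau/2$, proves (11).

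In particular, each $v_t$ is within $b$ of some $\Phi(y)$. The corresponding block of $x'$ is within $3b$ of the same point. By (7), both blocks are mapped by $\Psi$ to within $\tau/2$ of $y$. ∎

## 7 Instability and Communication Lower Bounds

The following operation squares the correlation between the inputs while retaining at least the square of the agreement probability.

**Lemma 6.** *Let $(z,x,z',x')$ be a $\kappa$-pair. Given $(z',x')$, draw $(z^1,x^1)$ and $(z^2,x^2)$ independently from the conditional law of $(z,x)$. Then $(z^1,x^1,z^2,x^2)$ is a $\kappa^2$-pair. If an event has probability $\pi_0$ for $(z,x,z',x')$, then it holds for both tuples $(z^l,x^l,z',x')$, $l=1,2$, with probability at least $\pi_0^2$.*

*Proof.* We use the two conditional independences in Definition 2. Given $(z^1,x^1)$, the law of $z'$ is $N(\kappa z^1,(1-\kappa^2)I/n)$. Given $(z^1,x^1,z',x')$, the law of $z^2$ is $N(\kappa z',(1-\kappa^2)I/n)$.

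Thus, given $(z^1,x^1)$, the law of $z^2$ is $N(\kappa^2z^1,(1-\kappa^4)I/n)$. This law does not depend on $x^1$, and the same holds with the indices exchanged. So the new tuple is a $\kappa^2$-pair.

The probability that both events hold is $\mathbb E[\mathbb P(\text{event}\mid z',x')^2]$, which is at least $\pi_0^2$ by the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *For a $\kappa$-pair with $\kappa\le1/2$, we have $\mathbb P(\operatorname{dist}(z,z')<1/4)\le\exp(-n/8)$.*

*Proof.* The coordinates of $\sqrt n(z-z')$ are independent centered Gaussians with variance in $[1,2]$. Each has absolute value in $[1/2,3]$ with probability at least $\mathbb P(1/2\le|N(0,1)|\le2)>1/2$. Since $3<\pi$, each such coordinate contributes at least $1/(4n)$ to the squared torus distance. By Hoeffding's inequality, there are at least $n/4$ such coordinates, except with probability $\exp(-n/8)$. ∎

### 7.1 Proof of Theorem 1

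Put $\lambda=\epsilon/\epsilon_0$, $h_z=\lambda F_z$ and $\mu=\lambda M$. Then $\epsilon\le\mu\le C\epsilon T^6$ and $\mathcal S_\epsilon(h_z)=\mathcal S_{\epsilon_0}(F_z)$.

The condition $\epsilon\le c\log^{-9}d$ makes $\lambda T^4$ smaller than any prescribed absolute constant. By (9), the second and third derivatives of $h_z$ then have norm at most one. For $\|z\|\le4$, the initial gap is at most $\lambda(10T+8M)\le1$. This proves (i).

For (ii), let $\pi_0$ be the probability in (5). We may assume $n(1-\kappa)\ge1$, since otherwise the bound is trivial. For $1\le j\le T$, let $E_j$ be the following event concerning a tuple $(z,x,z',x')$:

$$x\in\mathcal S_\epsilon(h_z),\qquad x'\in\mathcal S_\epsilon(h_{z'}),\qquad\operatorname{dist}(y_t(x),y_t(x'))\le\tau\ \text{ for all }t\le j.$$

We claim that for each $1\le l\le T$ there is a $\kappa^{2^l}$-pair with

$$\mathbb P(E_{T-l+1})\ge\pi_0^{2^l}.\tag{12}$$

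For $l=1$, apply Lemma 6 to the event in (5). With probability at least $\pi_0^2$, both $x^1$ and $x^2$ are second-order stationary for their own inputs and lie within $b$ of $x'$. Lemma 5 then gives $E_T$.

For the inductive step, apply Lemma 6 to $E_j$, where $j\ge2$. When both copies of $E_j$ hold, $x^1$ and $x^2$ are second-order stationary for their own inputs, and

$$\Delta_t:=\operatorname{dist}(y_t(x^1),y_t(x^2))\le2\tau\qquad(t\le j).$$

Since $8\tau<\pi$, multiplication by four multiplies these torus distances by exactly four. By (11), for $t\le j-1$,

$$4\Delta_t=\operatorname{dist}(4y_t(x^1),4y_t(x^2))\le\Delta_{t+1}+2\tau\le4\tau.$$

So the new pair satisfies $E_{j-1}$. This proves (12).

Now choose the least $l\ge1$ with $2^l(1-\kappa)\ge1$. Then $2^l\le2/(1-\kappa)\le2n\le2^T$, so (12) applies, and $\kappa^{2^l}\le e^{-1}<1/2$. By (11), the event $E_{T-l+1}$ forces the two inputs to be within torus distance $3\tau<1/4$. Lemma 7 gives $\pi_0^{2^l}\le\exp(-n/8)$, and therefore

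$$\pi_0\le\exp\big(-n(1-\kappa)/16\big).\qquad∎$$

### 7.2 Proofs of Corollary 1 and Theorem 2

For $\kappa<1$, call the inputs *regular* if

$$\|z\|\le4,\qquad\|z'\|\le4,\qquad\|z-z'\|^2\le32(1-\kappa).\tag{13}$$

Three applications of Markov's inequality show that this has probability at least $13/16$.

*Proof of Corollary 1.* Take $1-\kappa=32/n$. Regular inputs then satisfy $\mu\|z-z'\|\le32\mu/\sqrt n\le C\epsilon\log^7d/\sqrt d$.

Suppose the Wasserstein distance is less than $b/4$ for all regular inputs. Given $(z,z')$, draw the two outputs from a measurably chosen optimal coupling if the inputs are regular, and independently otherwise. Each output's conditional law depends only on its own input, so this is a $\kappa$-pair.

By Markov's inequality, the event in (5) has probability at least $\frac{13}{16}(\frac23-\frac14)>\frac13$. This contradicts the upper bound $2e^{-2}<\frac13$. ∎

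*Proof of Theorem 2.* Decreasing $G$ shrinks the class of instances, so we may assume $G\le\epsilon$. Apply Theorem 1 with accuracy $27\epsilon$, and take $c$ small enough that $48\epsilon\le b$. Set $1-\kappa=G^2/(32\mu^2)$, so that

$$n(1-\kappa)\ge\frac{c\,dG^2}{\epsilon^2\log^{14}d}.\tag{14}$$

Let $S_1,S_2$ be disjoint sets of at least $m/6$ agents each. Draw $z,z'$ as in Definition 2. Give $h_z$ to the agents in $S_1$ and $h_{z'}$ to those in $S_2$. Give every other agent one of these two functions, according to any fixed rule.

For regular inputs, $f=h_{\bar z}$ for a convex combination $\bar z$ of $z$ and $z'$, and $\mu\|z-z'\|\le G$. Hence Assumptions 1 and 2 hold, and each $f_i-f$ is linear.

Choose $i\in S_1$ and $j\in S_2$ independently and uniformly. In an $\epsilon$-solution, at most $m/24$ outputs are farther than $24\epsilon$ from $\bar x$. So $x_i$ and $x_j$ are both within this distance with conditional probability at least $9/16$. In that case Lemma 1(a) gives $x_i\in\mathcal S_{26\epsilon}(f)\subseteq\mathcal S_{27\epsilon}(h_z)$. Therefore

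$$\mathbb P\big(x_i\in\mathcal S_{27\epsilon}(h_z),\ \|x_i-x_j\|\le b\big)\ge\frac{13}{16}\cdot\frac23\cdot\frac9{16}>\frac14.\tag{15}$$

*(i)* Suppose more than $m/2$ agents each receive at most $B$ bits. There are at least two such agents, so they can be split into sets $S_1,S_2$ of the required sizes.

An agent's output is determined by its function, the seed, and its incoming bits. Let $x,x'$ be the outputs that $i,j$ would produce if their incoming bits were replaced by independent uniformly random strings. Then $(z,x,z',x')$ is a $\kappa$-pair.

Conditionally on the actual execution and on $i,j$, both random strings are correct with probability at least $4^{-B}$. By (5) and (15),

$$\frac14\,4^{-B}\le2\exp\big(-n(1-\kappa)/16\big).$$

Thus $B\ge n(1-\kappa)/(32\log2)-3/2$. Together with (14), this proves (i).

*(ii)* Let $S_1,S_2$ be the given sets, and suppose the protocol uses $R<D/2$ rounds. Give $h_z$ to every agent within distance $R$ of $S_1$, and $h_{z'}$ to all others.

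The outputs in $S_1$ now depend only on $z$ and the seed, and those in $S_2$ only on $z'$ and the seed. So $(z,x_i,z',x_j)$ is a $\kappa$-pair. By (5) and (15), $n(1-\kappa)\le16\log8$. This contradicts (14) when the constant $C$ in the hypothesis is large enough. ∎

## 8 Analysis of the Labeled Method

We use two standard facts about a uniform vector $\xi\in\mathbb B(0,r)$ and a unit vector $u$. The density of $\langle\xi,u\rangle$ is at most $\sqrt d/r$, and

$$\mathbb P\big(\langle\xi,u\rangle>tr/\sqrt d\big)\le\exp(-t^2/2).$$

### 8.1 The exchange

**Lemma 8.** *The position $X$ selected by agent 1 is uniform in $\mathbb B(u_1,r)$. If $\|u_i-u_1\|\le2G$, agent $i$ selects $X$ with probability at least $1-3\delta$. Moreover, $\ell=O(\Gamma^2+\log(1/\delta))$, and $\ell=0$ if $\Gamma\le\delta/(8\vartheta)$.*

*Proof.* Write $\mathbb B=\mathbb B(u_1,r)$ and $\mathbb B'=\mathbb B(u_i,r')$, and let $|\cdot|$ denote volume. The position $X$ is uniform in $\mathbb B$, and its arrival time has mean $1/|\mathbb B|$. With probability at least $1-\delta$,

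$$\|X-u_i\|^2\le r^2+\frac{4G\vartheta r}{\sqrt d}+4G^2=r'^2.$$

Hence $|\mathbb B\cap\mathbb B'|\ge(1-\delta)|\mathbb B|$. We also have $|\mathbb B'|/|\mathbb B|\le\exp(2\vartheta\Gamma+2\Gamma^2)$.

If $X\in\mathbb B'$, an error requires an earlier point in $\mathbb B'\setminus\mathbb B$ with the same label. The process outside $\mathbb B$ is independent of the process inside. So the expected number of such points is $2^{-\ell}|\mathbb B'\setminus\mathbb B|/|\mathbb B|$, which is at most $2\delta$ by (3). The total error probability is at most $3\delta$.

The bound on $\ell$ follows from $2\vartheta\Gamma\le\vartheta^2+\Gamma^2$. If $\Gamma\le\delta/(8\vartheta)$, then $2\vartheta\Gamma+2\Gamma^2\le\delta/2$, and (3) holds with $\ell=0$. ∎

### 8.2 Escaping saddle points

**Lemma 9.** *Suppose Assumptions 1 and 2 hold with $G\le r=K^{-1/2}$. Then $\|x_1^k\|\le6\sqrt K$ for all $k\le K$, and $x_1^{k^\star}\in\mathcal S_{\epsilon/2}(f)$ with probability at least $5/6$.*

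*Proof.* Write $x^k=x_1^k$. By Lemma 8,

$$x^{k+1}=x^k-\nabla f_1(x^k)+\xi^k,$$

where the $\xi^k$ are independent and uniform in $\mathbb B(0,r)$. For the analysis, continue this recursion for $2K$ steps.

*Descent.* Put $g^k=\nabla f(x^k)$. Each step differs from $-g^k$ by a vector of norm at most $2r$. Smoothness gives $f(x^{k+1})\le f(x^k)-\frac12\|g^k\|^2+2r^2$, and hence

$$\sum_{k<2K}\|g^k\|^2\le10.\tag{16}$$

It follows that $\|x^k\|\le\sqrt{10K}+2\sqrt K\le6\sqrt K$ for $k\le K$. It also follows that $\mathbb P(\|g^{k^\star}\|>\epsilon/2)\le40/(K\epsilon^2)\le1/12$.

*Escape.* Call $x^k$ *curved* if $H=\nabla^2f_1(x^k)$ has an eigenvalue below $-\epsilon/4$. Let $\varrho=1/(3q)$. We claim that, conditionally on a curved $x^k$, one of the next $q+1$ iterates leaves $\mathbb B(x^k,\varrho)$ with probability at least $1/4$.

Let $u$ be a unit eigenvector for the least eigenvalue of $H$, and put $\Lambda=1-\lambda_{\min}(H)=\|I-H\|$. Construct a second run by reflecting $\xi^k$ in $u^\perp$ and keeping all later perturbations unchanged. The two runs have the same law. After one step their difference is $2\langle\xi^k,u\rangle u$.

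Suppose both runs stay in the ball. Over the next $q$ steps their difference is multiplied by matrices $I-H_j$ with $\|H_j-H\|\le\varrho$. The product of these matrices differs from $(I-H)^q$ in norm by at most

$$(\Lambda+\varrho)^q-\Lambda^q\le(e^{1/3}-1)\Lambda^q\le\Lambda^q/2.$$

Therefore $2\varrho\ge\Lambda^q|\langle\xi^k,u\rangle|$. With probability at least $1/2$ we have $|\langle\xi^k,u\rangle|\ge r/(4\sqrt d)$, and then (4) makes the right side at least $1>2\varrho$. So at least one run leaves the ball with probability at least $1/2$, which proves the claim.

*Counting curved iterates.* When a run leaves the ball,

$$\sum_{j=0}^q\|g^{k+j}\|\ge\varrho-2r(q+1)\ge\frac\varrho2,\qquad\text{so}\qquad\sum_{j=0}^q\|g^{k+j}\|^2\ge\frac1{72q^3}.$$

Taking expectations, summing over $k<K$, and using (16) gives

$$\frac1{288q^3}\sum_{k<K}\mathbb P(x^k\text{ is curved})\le10(q+1).$$

Hence $x^{k^\star}$ is curved with probability at most $5760q^4/K\le1/12$.

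*Passing from $f_1$ to $f$.* The function $f_1-f$ has gradient bounded by $G$ and a $2$-Lipschitz Hessian. Taylor's theorem gives $\|\nabla^2(f_1-f)\|\le2G/s+s$ for every $s>0$. Thus

$$\|\nabla^2f_1-\nabla^2f\|\le2\sqrt{2G}\le3K^{-1/4}\le\epsilon/4.$$

An iterate that is not curved and has $\|g^k\|\le\epsilon/2$ therefore belongs to $\mathcal S_{\epsilon/2}(f)$. ∎

### 8.3 Proof of Theorem 3

*(i)* As long as $x_i^k=x_1^k$, Assumption 2 gives $\|u_i-u_1\|\le2G$. By Lemma 8, the probability that agent $i$ ever separates from agent 1 is at most $3K\delta=3/K$.

By Lemma 9, the final projection does not move agent 1's iterate. All outputs lie in a ball of diameter $12\sqrt K$, so

$$\mathbb E\,\frac1m\sum_i\|x_i-x_1\|\le\frac{36}{\sqrt K}\le\frac\epsilon{12}.$$

This average is therefore at most $\epsilon/2$ with probability at least $5/6$. Lemmas 9 and 1(b) give success probability at least $2/3$.

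Each agent receives at most $K\ell$ bits, in one broadcast. Since $\Gamma^2=KdG^2$, Lemma 8 gives $K\ell=O(K^2dG^2+K\log K)$. If $G\le K^{-3}d^{-1/2}$, then $\Gamma\le K^{-5/2}\le\delta/(8\vartheta)$, and so $\ell=0$.

*(ii)* Run a single exchange with $u_i=\nabla f_i(0)$, $r=\epsilon/16$ and $\delta=\epsilon^2/720$. Let $X_i$ be the position selected by agent $i$, and define

$$\tilde f_i(x)=f_i(x)-f_i(0)+\langle X_i-u_i,x\rangle.$$

Because $f_i-f$ is affine, $\tilde f_i(x)=f(x)-f(0)+\langle X_i-\nabla f(0),x\rangle$. Agent $i$ outputs the lexicographically first minimizer of $\tilde f_i+\frac\epsilon4W$ over $\mathbb B(0,10/\epsilon)$, where $W(x)=\sqrt{1+\|x\|^2}$. Thus $X_i=X_1$ implies $x_i=x_1$.

We have $\|X_1-\nabla f(0)\|\le\epsilon/8$. Agent 1's regularized objective is therefore at least $-1+\epsilon\|x\|/8$, and it equals $\epsilon/4$ at the origin. Its minimizer has norm at most $9/\epsilon$, so it lies in the interior of the ball. Since $\|\nabla W\|\le1$ and $\nabla^2W\preceq I$, the optimality conditions give $x_1\in\mathcal S_{\epsilon/2}(f)$.

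Finally, Lemma 8 gives

$$\mathbb E\,\frac1m\sum_i\|x_i-x_1\|\le\frac{20}\epsilon\cdot3\delta=\frac\epsilon{12}.$$

By Markov's inequality and Lemma 1(b), the protocol is successful. Each agent receives at most $\ell=O(dG^2/\epsilon^2+\log(1/\epsilon))$ bits. ∎
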